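# Graph Neural Tangent Kernel: Learning Beyond the Graphon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural tangent kernel (GNTK) of a growing dense graph converges to a graphon kernel. This limit says nothing about the eigenvalues that tend to zero, although they govern long training. We determine their behavior. For every graphon and every smooth graph neural network of finite width, each eigenvalue either decays faster than every power of the graph size $n$, or has a positive limit in law after multiplication by $n^q$ for an integer $q$. Training is therefore a staircase on the time scales $1,n,n^2,\dots$, and the graphon kernel describes only the first step. For regular graphons with constant input, we express the second step through the graphon spectrum. For wide networks on block models of any diverging degree, we identify all the steps: the multiplicity of the exponent $q$ counts rooted trees with $q$ edges. In the dense case, a sufficiently deep network attains on its $q$th plateau the least error of any degree-$q$ polynomial in the adjacency matrix. Finally, transfer to large graphs always succeeds if training stops at time $o(n)$, whereas an $L$-layer GNTK fitted to convergence can have transfer error of order at least $n^{L-2}$.

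## 1. Introduction

Graph neural networks (GNNs) are expensive to train on large graphs, so one would like to predict the outcome of training from a smaller graph. In the lazy regime, training is a linear flow driven by the neural tangent kernel (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). A direction with eigenvalue $\lambda$ is learned in time about $1/\lambda$. The question is then how the spectrum of this kernel depends on the graph and its size.

Krishnagopal and Ruiz (2023) approached this question with graphons. They introduced the graphon neural tangent kernel (WNTK) as the limit of the GNTK and established convergence of the eigenvalues. They inferred that a small graph reveals the learning speeds on a large one, and that a GNTK fitted on the small graph can be reused on the large one. They left open how the spectrum of the GNTK relates to that of the graph.

Convergence determines the learning time of a direction only when its eigenvalue has a nonzero limit. On a block model with $r$ blocks and inputs constant on blocks, the WNTK has rank at most $r$, however large the network is. Almost the entire spectrum is then lost in the limit. Yet a least-squares fit inverts these lost eigenvalues, so they can change the predictor substantially.

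### 1.1. Contributions

We describe the vanishing part of the spectrum and what is learned through it.

1. On every graphon, the eigenvalues follow integer power laws, and the training loss has a limit on each time scale $n^q$. The WNTK is accurate up to time $o(n)$, and this horizon is sharp (Thm. 4.1).
2. On regular graphons with constant input, the eigenvalues of order $1/n$ are given by an explicit random matrix built from the graphon eigenvalues (Thm. 4.2).
3. On block models of degree $d\to\infty$, the eigenvalues of order $d^{-q}$ are counted by rooted trees with $q$ edges (Thm. 5.1). On dense graphs, training time $n^q$ corresponds exactly to polynomial degree $q$ (Thm. 5.2).
4. The fully fitted GNTK need not transfer, even within one graphon. Its transfer error can diverge as the training graph grows (Thm. 6.1).

## 2. Related Work

**Graph limits and transferability.** Ruiz et al. (2020) and Keriven et al. (2020) prove convergence of GNNs with fixed weights, and Keriven and Vaiter (2023) characterize the limiting functions. Recent work treats gradients on sparse random graphs (Yan et al., 2026), stability of training over finite times (Krishnagopal, 2026), and generalization over classes that converge uniformly to their limits (Keriven and Viegas, 2026). Sabanayagam et al. (2022) study the GNTK of block models through the expected adjacency matrix. The effects studied here come from sampling fluctuations, at times and weight norms that grow with $n$. That trained GNNs can imitate spectral community detection was observed by Chen et al. (2019).

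**Kernels with several scales.** Polynomial staircases are known for inner-product kernels in high dimension (Ghorbani et al., 2021; Ghosh et al., 2022). Barthelmé and Usevich (2021) find integer exponents for deterministic kernel matrices in the flat limit, and we borrow their use of elementary symmetric polynomials. Arjevani (2026) obtains Hessian eigenvalue scales from symmetry, including for a GNN on Erdős–Rényi graphs. Our general theorem rests on the limit theory of Janson and Nowicki (1991).

**Trees and low-degree polynomials.** Taylor expansions indexed by rooted trees go back to Butcher (1963). Our moment calculations adapt the tree calculus of Bayati et al. (2015) and Jones and Pesenti (2024). Low-degree error is a standard benchmark for efficient estimation (Schramm and Wein, 2022). Montanari and Wein (2022) showed that trees attain it in the Gaussian rank-one model, and Appendix D proves a Bernoulli version of their reduction. What is new here is that the GNTK selects these trees by itself, one degree per time scale.

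## 3. Graph Networks and Their Tangent Kernels

For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

### 3.1. Graphs and Networks

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, with integral operator $T_W$. Let $u_i$ and $\omega_{ij}=\omega_{ji}$ be independent and uniform on $[0,1]$. The $n$-node sample has adjacency entries $a_{ij}=\mathbb 1\{\omega_{ij}<W(u_i,u_j)\}$ for $i\ne j$, and $a_{ii}=0$. Its shift operator is $A=(a_{ij})/n$.

Inputs and labels are $x_i=X(u_i)$ and $y_i=Y(u_i)$, with $X,Y$ bounded and measurable. Since no regularity is assumed, this includes bounded independent noise at the nodes. For node signals we use
$$\langle v,v'\rangle=\frac1n\sum_i v_iv_i',\qquad \|v\|_p^p=\frac1n\sum_i|v_i|^p,\qquad \|v\|=\|v\|_2 .$$

The GNN starts from $X_0=x$ and computes
$$X_l=\sigma\Big(\mathbf 1\mathbf b_l^\top+\sum_{k=0}^{K-1}A^kX_{l-1}\mathbf H_{l,k}\Big),\qquad l=1,\dots,L,$$
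followed by a trainable affine readout of $X_L$. The activation $\sigma$ is smooth, and each of its derivatives has at most polynomial growth.

### 3.2. Tangent Kernels and Training

Fix the initial weights. Let $\varphi_i\in\mathbb R^P$ be the gradient of the output at node $i$ with respect to all $P$ parameters, and put $\Phi w=(\varphi_i\cdot w)_i$. The GNTK is
$$\Theta_n=\Phi\Phi^*=\big(\varphi_i\cdot\varphi_j/n\big)_{ij},$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its nonzero eigenvalues are those of $C_n=\Phi^*\Phi$. Replacing $A$ by $T_W$ gives the graphon features $\varphi(u)$ and the WNTK $\varphi(u)\cdot\varphi(v)$.

For $K=2$ we also consider infinite width. The usual kernel recursion then has the Hilbert-valued features $\varphi=(1,X_L,J_L)$, where $J_0=0$ and, node by node,
$$U_l=(1,X_{l-1},AX_{l-1}),\quad X_l=\sigma(g_l(U_l)),\quad J_l=\sigma'(g_l(U_l))\otimes(U_l,J_{l-1},AJ_{l-1}).$$
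Here $g_l$ is an isonormal Gaussian process, and $X_l$ takes values in $L^2$ of its probability space. At either width, $\varphi$ is computed by finitely many steps of two kinds: multiplication by $A$, and a nodewise smooth map whose derivatives grow at most polynomially.

Training means the kernel gradient flow $\dot w_t=\Phi^*(y-\Phi w_t)$, $w_0=0$. Its prediction and loss are
$$f_t=\Phi w_t=(I-e^{-t\Theta_n})y,\qquad \ell_n(t)=\|y-f_t\|^2 .$$
The endpoint $w_\infty$ is the minimum-norm least-squares fit. Diagonalization and convexity give, respectively,
$$|w_t|\le\sqrt t\,\|y\|,\qquad \ell_n(t)\le\|y-\Phi w\|^2+|w|^2/t\quad\text{for all }w.\tag{1}$$

Let $\ell_W(t)$ be the loss of the same flow run with the WNTK. The *transfer loss* is
$$\ell_n^{\rm tr}(t)=\int_0^1\big(Y(u)-\varphi(u)\cdot w_t\big)^2du .$$
It is the limit, as $N\to\infty$, of the loss obtained by reusing $w_t$ on an $N$-node sample.

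## 4. GNTK Eigenvalues Follow Integer Power Laws

Our first result makes no assumption on the graphon or on the weights. It is proved in Appendix A.

**Theorem 4.1.** *Fix $W,X,Y$ and a GNN of finite width. There are $P_0\le P$ and integers $0\le q_1\le\dots\le q_{P_0}$ with the following properties.*

*(a) The vector $(n^{q_p}\lambda_p)_{p\le P_0}$ converges in law to a vector whose entries are almost surely positive. For $p>P_0$, $\lambda_p=O(n^{-R})$ for every $R$. Moreover, $q_p=0$ exactly when $p$ is at most the rank of the WNTK.*

*(b) There are random finite measures $\nu_0,\nu_1,\dots$ on $(0,\infty)$, with masses $|\nu_j|$, such that for every integer $q\ge0$ and every $\tau>0$,*
$$\ell_n(\tau n^q)\xrightarrow{\rm law}\int Y^2-\sum_{j<q}|\nu_j|-\int(1-e^{-2\tau\lambda})\,d\nu_q(\lambda).$$
*If $n^q\ll t_n\ll n^{q+1}$, then $\ell_n(t_n)$ converges in law to $\int Y^2-\sum_{j\le q}|\nu_j|$.*

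*(c) If $t_n\ll n$, then $\ell_n-\ell_W$ and $\ell_n^{\rm tr}-\ell_W$ tend to zero in probability, uniformly on $[0,t_n]$.*

A small graph therefore does predict the law of the training curve on a large graph, but each step needs its own clock. In passing from $n$ to $N$ nodes, step $q$ is delayed by the factor $(N/n)^q$.

The later steps can remain random in the limit. The next result shows this and connects them with the graphon spectrum. Suppose that $T_W1=\delta$ is constant and $X\equiv1$, so that the WNTK is constant. Let $\theta_1,\theta_2,\dots$ be the nonzero eigenvalues of $T_W$ on the functions orthogonal to $1$, and put $D=L(K-1)$. The proof is in Appendix B.

**Theorem 4.2.** *There is a positive semidefinite $D\times D$ matrix $S$, depending only on the network and on $\delta$, such that*
$$(n\lambda_{p+1})_{p\le D}\xrightarrow{\rm law}\big(\lambda_p(S^{1/2}MS^{1/2})\big)_{p\le D},$$
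*where, for independent standard Gaussians $\xi_m$,*
$$M_{jk}=\sum_m\xi_m^2\theta_m^{\,j+k}+\Big(\delta-\delta^2-\sum_m\theta_m^2\Big)\mathbb 1\{j=k=1\}.$$

If $S$ is nonsingular and $W$ is not $\{0,1\}$-valued, a Vandermonde argument shows that this limit has rank $\min(D,m_0+1)$, where $m_0$ is the number of distinct $\theta_m$.

For example, take two equal communities with different edge probabilities within and between them, and let $Y=\pm1$ be the community. Then $\ell_W\equiv1$ and $\ell_n^{\rm tr}\ge1$ at all times. Yet already a linear filter with three taps has $\ell_n(t_n)\to0$ whenever $t_n\gg n$ (Appendix B). The horizon in Theorem 4.1(c) is thus sharp.

## 5. Rooted Trees Count the Eigenvalues

We now identify every step on block models, allowing sparse graphs and hidden structure.

Partition $[0,1]$ into $r$ *colors* of measures $\pi_c>0$. Let $c_i$ be the color of $u_i$, and let $x_i$ be its one-hot encoding. Given the $u_i$, draw edges independently with
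$$\mathbb P(a_{ij}=1\mid u)=\frac dn\Big(B_{c_ic_j}+\frac{\Delta(u_i,u_j)}{\sqrt d}\Big),\qquad\text{and put } A=\frac{(a_{ij})}{d}.\tag{2}$$
Here $B$ is symmetric and $\Delta$ is any bounded symmetric measurable function. We assume $d\to\infty$, $d/n\to\rho\in[0,1]$, and $s_{cc'}:=B_{cc'}(1-\rho B_{cc'})>0$ for all $c,c'$.

The case $d=n$, $\Delta=0$ is the usual dense block model. The term $\Delta$ is at the critical scale for community detection, and it does not affect the limiting graphon.

Let $\bar A_{ij}=B_{c_ic_j}/n$ and $Z=\sqrt d\,(A-\bar A)$. For a colored rooted tree $T$ with $|T|$ edges, define
$$Z_T(i)=\sum_\iota\prod_{vw\in E(T)}Z_{\iota(v)\iota(w)},$$
where $\iota$ ranges over the color-preserving maps $V(T)\to[n]$ that send the root to $i$. Let $\mathcal T_q$ be the set of such trees, up to isomorphism, with height at most $L$ and at most $q$ edges. Put $N_q=|\mathcal T_q|$ and $N_{-1}=0$. Let $\Pi_q$ be the orthogonal projection onto $\operatorname{span}\{Z_T:T\in\mathcal T_q\}$.

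Throughout this section $K=2$, and $\sigma$ is also real-analytic and not a polynomial. Examples are tanh, softplus and GELU. The next theorem is proved in Appendix C.

**Theorem 5.1.** *Fix $q\ge0$. The following hold at infinite width, and for almost every choice of weights if all widths are at least $N_q$.*

*(a) For $N_{q-1}<p\le N_q$, $d^q\lambda_p$ converges in probability to a positive constant.*

*(b) If $d^q\ll t_n\ll d^{q+1}$, then $\|f_{t_n}-\Pi_qy\|\to0$, and $\ell_n(t_n)$ converges in probability to a constant $R_{L,q}$.*

*(c) The conclusions of (b), evaluated on all nodes, still hold if training averages the loss over an independent uniformly random set of labeled nodes whose size tends to infinity.*

On an Erdős–Rényi graph with a deep enough network, the numbers of eigenvalues of order $1,d^{-1},d^{-2},\dots$ are therefore
$$1,\ 1,\ 2,\ 4,\ 9,\ 20,\ 48,\ \dots$$
With two layers they are the partition numbers. The theorem also holds when the colors are not given but can be recovered by color refinement, provided $L\ge q+r$ (Remark C.4).

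By part (c), the later steps generalize to unlabeled nodes. The next theorem, proved in Appendix D, characterizes the error that they reach.

**Theorem 5.2.** *Let $d=n$ and $L\ge q$. Then*
$$R_{L,q}=\lim_{n\to\infty}\ \inf_g\ \mathbb E\|y-g\|^2 ,$$
*where the infimum is over all estimators whose entries are polynomials of degree at most $q$ in $(a_{ij})$, with coefficients depending arbitrarily on $n$ and on the colors.*

The competing estimators may be designed with knowledge of $B$, $\Delta$ and $Y$, and they may count cycles or use global statistics. The GNTK matches them without this knowledge, whatever its activation.

For a concrete case, take one color, let $Y$ indicate a hidden set of measure $\alpha$, and let $\Delta(u,v)=\beta Y(u)Y(v)$. The WNTK never improves on $R_{L,0}=\alpha(1-\alpha)$, while Lemma C.1 gives
$$R_{L,1}=\frac{\alpha(1-\alpha)}{1+\beta^2\alpha^3(1-\alpha)/s_{11}} .$$

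## 6. The Fitted GNTK Need Not Transfer

The failure of transfer in Section 4 used a symmetry between the communities. We now show a much larger failure that needs no symmetry, on a task that the WNTK solves exactly.

Take (2) with $d=n$, $\Delta=0$ and $r\ge2$. Let $y_i=Y_0(c_i)+\eta_i$, with independent noise $\eta_i\sim N(0,\varsigma^2)$ and $\varsigma>0$. The graphon features depend only on the color, and the excess transfer loss is
$$\mathcal E_n(t)=\sum_c\pi_c\big(\varphi(c)\cdot w_t-Y_0(c)\big)^2 .$$
The following is proved in Appendix E.

**Theorem 6.1.** *Let $L\ge2$, and let the network be as in Theorem 5.1 with $q=L$.*

*(a) If $1\ll t_n\le n^L$, then $\mathcal E_n(t_n)=o(1)+O(t_n/n^2)$ and $\|f_{t_n}-Y_0\|\to0$. At finite width the second conclusion holds for all $1\ll t_n\le\infty$.*

*(b) If $n^L\le t_n\le\infty$, then $\mathbb P\big(\mathcal E_n(t_n)\ge\epsilon_nn^{L-2}\big)\to1$ for every sequence $\epsilon_n\to0$.*

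The two bounds match at $t_n=n^L$. With three or more layers, the least-squares fit at finite width becomes exact on its own graph while its error on large graphs from the same graphon diverges. The fit adapts to the block sizes of the sample, which differ from their limits by order $n^{-1/2}$, and the small eigenvalues amplify this difference.

This is consistent with convergence of the kernels. It shows that such convergence does not imply transfer of the fitted model. The same failure occurs for ReLU networks (Remark E.1).

## 7. Conclusions

The graphon kernel governs the first of a sequence of training phases whose time scales are integer powers of the graph size. The later phases reveal the graphon spectrum and carry out optimal low-degree estimation. They can also destroy transferability, which early stopping restores.

All results concern kernel training. For a general graphon we prove that the exponents exist, but give no closed formula for them. Bounded-degree graphs, infinitely wide ReLU networks and feature learning are not covered.

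## Appendix A. Proof of the Power Law

A *statistic* is a finite sum of terms
$$n^{-j-v}\sum_{i_1,\dots,i_v\ \rm distinct}g\big((u_{i_a})_a,(\omega_{i_ai_b})_{a<b}\big),$$
with integers $j,v\ge0$ and bounded measurable $g$. A *rooted statistic* has one further index $i$, which is not summed.

Splitting sums according to which indices coincide shows that both classes are algebras. It also shows that $A$ preserves rooted statistics, and that averaging over the root gives a statistic.

Call a sequence *expandable* if, for every $R$, it is within $O(n^{-R})$ of a statistic. Call it *negligible* if it is $O(n^{-R})$ for every $R$. Statistics are bounded, so expandable sequences form an algebra.

**Lemma A.1.** *An expandable sequence $S_n$ is either negligible or has an order: an integer $k\ge0$ such that $n^{k/2}S_n$ converges in law to an almost surely nonzero limit. The convergence is joint for finitely many sequences. If $S_n\ge0$, then $k$ is even.*

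*Proof.* First let $S_n$ be a statistic. Let $E_a$ integrate out $u_a$ and all $\omega_{ab}$. These are commuting projections. Call $g$ *primitive* if $E_ag=0$ for each of its vertices $a$. The identity
$$g=\sum_{V\subset[v]}\ \prod_{a\in V}(1-E_a)\prod_{a\notin V}E_a\,g$$
decomposes $g$ into primitive kernels on the sets $V$. Summing over unused indices gives a finite expansion
$$S_n=\sum_{j,v}n^{-j-v/2}\mathcal N_v(g_{j,v}),\qquad \mathcal N_v(g)=n^{-v/2}\sum_{\rm distinct}g,$$
in which the $g_{j,v}$ may be taken symmetric and primitive.

We use the following result of Janson and Nowicki (1991); see also Janson (1997, Ch. 11). Finitely many such $\mathcal N_v(g)$ converge jointly in law to elements of a finite sum of Wiener chaoses. Limits with different $v$ are orthogonal, and the second moment of a limit is $v!\,\|g\|_{L^2}^2$.

We recall the reason. By $L^2$ approximation it suffices to treat products of bounded centered functions of single variables, which are decorated graphs. In a mixed moment every index must occur at least twice, and the leading terms match connected components in pairs. Hence connected graphs are asymptotically jointly Gaussian, and a disconnected graph is asymptotically the Wick product of its components.

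If all $g_{j,v}$ vanish, then $S_n=0$ almost surely. Otherwise let $k=\min\{2j+v:g_{j,v}\ne0\}$. Then $n^{k/2}S_n$ converges in law to a chaos variable $\zeta$ with $\mathbb E\zeta^2>0$. The inequality of Carbery and Wright (2001) states that
$$\mathbb P\big(|\zeta|\le\epsilon\|\zeta\|_{L^2}\big)\le Cm\,\epsilon^{1/m}$$
for Gaussian polynomials of degree at most $m$, and it passes to $L^2$ limits. Thus $\zeta\neq0$ almost surely. If $k$ is odd, no term with $v=0$ contributes. Then $\mathbb E\zeta=0$, so $\zeta$ cannot be nonnegative.

Now let $S_n$ be expandable. If for some $R$ its approximating statistic has order $k<2R$, then $S_n$ has the same order and limit. Otherwise $S_n$ is negligible. ∎

**Lemma A.2.** *The entries of $C_n$ and of $b_n=\Phi^*y$, and $\|y\|^2$, are expandable and converge in probability to their graphon counterparts.*

*Proof.* For bounded $g$, Hoeffding's inequality conditional on $u_i$ and a union bound give
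$$\max_i|(Ag(u))_i-T_Wg(u_i)|=O(n^{-1/3}).$$
The rows of $A$ sum to at most $1$. By induction over the steps that compute $\varphi$, each intermediate signal is therefore uniformly within $O(n^{-1/3})$ of its graphon counterpart evaluated at $u_i$.

A second induction shows that each signal is uniformly within $O(n^{-R})$ of a rooted statistic. Multiplication by $A$ preserves this property. For a smooth map, expand to order $\lceil3R\rceil$ about the graphon value; the Taylor coefficients are bounded functions of $u_i$. Finally, multiply and average over $i$. ∎

*Proof of Theorem 4.1.* (a) Let $e_p$ be the $p$th elementary symmetric polynomial of the eigenvalues of $C_n$, with $e_0=1$. It is a polynomial in the entries, so it is expandable, and
$$\lambda_1\cdots\lambda_p\le e_p\le2^P\lambda_1\cdots\lambda_p.\tag{3}$$
If $e_p$ is negligible, so are $\lambda_p$ and all later $e_{p'}$. Let $P_0$ be the last index for which $e_p$ is not negligible.

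For $p\le P_0$, Lemma A.1 gives $e_p$ an even order $2Q_p$. Put $q_p=Q_p-Q_{p-1}$. By (3), $n^{q_p}\lambda_p$ is tight in $(0,\infty)$. The eigenvalues are bounded and ordered, so the $q_p$ are nonnegative and nondecreasing. Since $C_n$ converges to its graphon counterpart $C$, we have $q_p=0$ exactly for $p\le r_0:=\operatorname{rank}C$.

Suppose that $q_p=q$ exactly for $a<p\le b$. For $1\le j\le b-a$, the separation of scales gives
$$n^{qj}e_{a+j}/e_a=e_j(n^q\lambda_{a+1},\dots,n^q\lambda_b)+o(1).$$
The left sides converge jointly in law by Lemma A.1. The roots of a monic polynomial depend continuously on its coefficients, which proves (a).

(b) Let $v_p$ be orthonormal eigenvectors of $\Theta_n$. Let $\nu_{n,q}$ put mass $\langle y,v_p\rangle^2$ at $n^q\lambda_p$ for each $p$ with $q_p=q$. These random measures are tight by (a). For $z>0$,
$$b_n\cdot(C_n+zn^{-q})^{-1}b_n=\sum_{j<q}|\nu_{n,j}|+\int\frac{\lambda}{\lambda+z}\,d\nu_{n,q}(\lambda)+o(1).\tag{4}$$
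By Cramer's rule the left side is a ratio of expandable sequences. Its denominator is at least $(zn^{-q})^P$, so it is not negligible. The ratio is bounded, so the numerator is negligible or has at least the same order.

Hence (4) converges in law, jointly over $q$ and rational $z>0$. Uniqueness of Stieltjes transforms identifies every subsequential limit, so the $\nu_{n,q}$ converge jointly in law. Both claims now follow from
$$\ell_n(t)=\|y\|^2-\sum_p(1-e^{-2t\lambda_p})\langle y,v_p\rangle^2 .$$

(c) Write $w_t=w_t'+w_t''$, where $w_t'$ is the projection onto the top $r_0$ eigenvectors of $C_n$. The functions $(1-e^{-t\lambda})/\lambda$ are bounded and Lipschitz away from $\lambda=0$, uniformly in $t$. Thus $w_t'$ converges to the graphon flow uniformly in $t$.

By (a), $\lambda_{r_0+1}=O(1/n)$. By Lemmas A.1 and A.2, $C_n-C=O(n^{-1/2})$. With (1), these give
$$\|\Phi w_t''\|+|Cw_t''|=O\big(\sqrt{t/n}\big).$$
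The nonzero eigenvalues of $C$ are bounded below, so also $w_t''\cdot Cw_t''=O(t/n)$. Hence $w_t''$ affects neither loss in the limit, uniformly for $t\le t_n$. ∎

## Appendix B. Proof of the Spectral Formula

*Proof of Theorem 4.2.* Put $h_k=\sqrt n\,A^{k-1}(A-\delta)\mathbf 1$. As in Lemma A.2, $(A-\delta)\mathbf 1$ is uniformly $O(n^{-1/3})$. Expanding each smooth step to first order gives, uniformly in $i$,
$$\varphi_i=\gamma_0+n^{-1/2}\sum_{k=1}^Dh_k(i)\gamma_k+O(n^{-2/3}).\tag{5}$$
The vectors $\gamma_k$ depend only on the network and on $\delta$. The readout bias ensures $\gamma_0\neq0$. Let $S$ be the Gram matrix of $\gamma_1,\dots,\gamma_D$ after projection onto $\gamma_0^\perp$.

Let $\psi_m$ be the orthonormal eigenfunctions for the $\theta_m$. They are bounded, and we use the same symbols for their samples. For fixed $m_1$, write
$$A=\frac1n\Big(\delta\mathbf 1\mathbf 1^\top+\sum_{m\le m_1}\theta_m\psi_m\psi_m^\top\Big)+E+E'.$$
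Here $nE$ is the off-diagonal sample of the remaining spectral terms of $W$. The matrix $E'$ contains the centered edge noise and a diagonal of size $O(1/n)$.

The kernel sampled by $E$ has zero marginals. Therefore both $\mathbb E\|E\|_{\rm HS}^2$ and $\mathbb E\|\sqrt nE\mathbf 1\|^2$ are at most $\sum_{m>m_1}\theta_m^2$. Conditional independence of the edges gives:

- $\mathbb E\operatorname{tr}E'^4=O(1/n)$, so $\|E'\|_{\rm op}\to0$;
- $\|\sqrt nE'\mathbf 1\|^2\to\iint W(1-W)=\delta-\delta^2-\sum_m\theta_m^2$;
- $\langle\sqrt nE'\mathbf 1,g(u)\rangle\to0$ for each bounded $g$.

Put $\xi_{m,n}=n^{-1/2}\sum_i\psi_m(u_i)$. Up to an error whose norm vanishes as $n\to\infty$ and then $m_1\to\infty$,
$$h_k=\sum_{m\le m_1}\theta_m^k\xi_{m,n}\psi_m+\mathbb 1\{k=1\}\sqrt nE'\mathbf 1.\tag{6}$$
By the central limit theorem, the Gram matrix of the $h_k$ converges in law to $M$. Also $\langle h_k,\mathbf 1\rangle\to0$.

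Write $\Phi$ in blocks along $\mathbf 1$ and $\gamma_0$. By (5), its corner entry is of order one and its other blocks are $O(n^{-1/2})$. Eliminating the off-diagonal blocks changes singular values by a factor $1+o(1)$, and changes the last block by $O(1/n)$. Multiplied by $n$, the squared singular values of that block converge in law to the eigenvalues of $S^{1/2}MS^{1/2}$. ∎

In the two-community example, take $L=1$, $K=3$, $\sigma(z)=z$ and a nonzero readout weight. Then $h_2=\Phi w$ with $|w|=O(\sqrt n)$. By (6), $h_2=\theta_1^2\xi_{1,n}y+o(1)$. Apply (1) to $w/(\theta_1^2\xi_{1,n})$ to obtain $\ell_n(t_n)\to0$ for $t_n\gg n$.

## Appendix C. Proof of the Tree Count

In this appendix, a node signal is $O(\epsilon_n)$ if its $p$-norm is $O(\epsilon_n)$ for every finite $p$.

### C.1. Moments

For a colored rooted multigraph $H$, define $I_H$ like $Z_T$, but sum only over injective maps. Then $Z_T$ is a sum of $I_H$ over the quotients of $T$. A pointwise product of such signals is a sum over gluings.

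Call $H$ *thin* if it has no loops, its edges have multiplicity one or two, and merging parallel edges leaves a tree.

**Lemma C.1.** *(i) For connected $H$ and bounded $g$, $\langle g(u),I_H\rangle$ converges in $L^2$. The limit is zero unless $H$ is thin, in which case it is*
$$\int g(u_{\rm root})\prod_{vw\ \rm single}\Delta(u_v,u_w)\prod_{vw\ \rm double}s_{c_vc_w}\,du,$$
*with each $u_v$ integrated over its color class.*

*(ii) Each $Z_T$ is $O(1)$. The inner products $\langle y,Z_T\rangle$ and $\langle Z_T,Z_{T'}\rangle$ converge in $L^2$ to constants, and the limiting Gram matrix of $(Z_T)_{T\in\mathcal T_q}$ is nonsingular.*

*Proof.* (i) Uniformly for $i\ne j$,
$$\mathbb E[Z_{ij}\mid u]=\frac{\Delta(u_i,u_j)}n,\qquad \mathbb E[Z_{ij}^2\mid u]=\frac{s_{c_ic_j}+o(1)}n,\qquad |Z_{ij}|\le d^{-1/2}.$$
Higher moments are therefore $o(1/n)$. Also $Z_{ii}=o(1)$.

If $H$ has $v$ vertices, the normalized sum contributes $n^{v-1}$ and each distinct non-loop edge contributes $O(1/n)$. This gives the limit of the mean. In the second moment, disjoint copies give the squared mean up to $o(1)$. Overlapping copies have a connected union and one extra normalizing factor, so they contribute $O(1/n)$.

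(ii) Boundedness and convergence follow from (i) by gluing. It remains to prove nonsingularity.

If $H$ is not thin, neither is any gluing of two copies of it, so $\|I_H\|\to0$. If $H$ is thin, let $H_0$ be the component of the root in the subgraph of single edges. In a thin gluing, the shared vertices form a common rooted subtree of single edges, so only $H_0$ can be shared. The remaining parts of $H$ hang from double edges and integrate to a constant $\kappa$, because $s$ depends only on colors. Expanding the square gives $\|I_H-\kappa I_{H_0}\|\to0$.

A proper quotient has fewer vertices and no greater height. Hence, for $T\in\mathcal T_q$,
$$\Big\|Z_T-I_T-\sum_{T'\in\mathcal T_q,\ |T'|<|T|}\kappa_{TT'}I_{T'}\Big\|\to0\tag{7}$$
for some constants $\kappa_{TT'}$. It thus suffices to treat the $I_T$.

Take a nontrivial combination $\sum\alpha_TI_T$ whose largest trees have $e$ edges. Conditionally on $u$, project each entry onto the span of products of $e$ distinct centered edge variables. Smaller trees project to zero, and nonisomorphic trees use different edge sets. Therefore
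$$\lim\mathbb E\Big\|\sum\alpha_TI_T\Big\|^2\ge\sum_{|T|=e}\alpha_T^2\,|\operatorname{Aut}T|\prod_{v}\pi_{c_v}\prod_{vw}s_{c_vc_w}>0.\tag{8}$$
∎

### C.2. Expansion of the Features

Let $\bullet_c$ be the one-vertex tree of color $c$. Let $[T_1,\dots,T_k]_c$ be the tree whose root has color $c$ and whose branches are $T_1,\dots,T_k$.

Let $\mathfrak A$ be the vector space spanned by the colored rooted trees with at most $q$ edges. Multiply trees by identifying their roots. The product is zero if the root colors differ or if it has more than $q$ edges. This makes $\mathfrak A$ a commutative algebra with unit $\sum_c\bullet_c$. Let $\mathfrak A_l$ be the subalgebra spanned by trees of height at most $l$.

Given numbers $m=(m_T(c))_{|T|\le q}$, define a formal shift
$$\mathbb A_mT=\sum_c\big(m_T(c)\bullet_c+[T]_c\big),$$
where $[T]_c$ is dropped if $|T|=q$. A smooth map acts on elements of $\mathfrak A$ with vector coefficients, separately for each root color $c$, by its order-$q$ Taylor expansion at the coefficient of $\bullet_c$.

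Run the computation of $\varphi$ in this algebra. The result has the form $\sum_{T\in\mathcal T_q}\gamma_T(m)T$, and the vectors $\gamma_T(m)$ are continuous in $m$.

On any colored graph with shift $A'$, define the signals
$$z_{\bullet_c}=\mathbf 1_c,\qquad z_{[T_1,\dots,T_k]_c}=\mathbf 1_c\prod_j\big(A'z_{T_j}-m_{T_j}(c)\big),$$
for trees whose branches have at most $q$ edges. Call such a tree an *overflow tree* if it has height at most $L$ and more than $q$ edges.

**Lemma C.2.** *Let $\epsilon_n\to0$. Suppose that $m$ and each $z_T$ are $O(1)$, that $z_T=O(\epsilon_n)$ for each overflow tree, and that $A'$ preserves the class of $O(\epsilon_n)$ signals. Then the features on this graph satisfy*
$$\varphi=\sum_{T\in\mathcal T_q}z_T\,\gamma_T(m)+O(\epsilon_n).$$

*Proof.* We show by induction that every intermediate signal is within $O(\epsilon_n)$ of its formal version evaluated by $T\mapsto z_T$.

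Under this evaluation, $\mathbb A_m$ agrees with $A'$ except for the dropped trees, which are overflow trees.

For a smooth map, replacing its input by the expansion costs $O(\epsilon_n)$, by Hölder's inequality and polynomial growth of the derivative. The products dropped from the Taylor polynomial are overflow trees. The Taylor remainder is bounded by an $O(1)$ signal times a finite sum of terms $|z_T|^{q+1}$ with $|T|\ge1$. Each $z_T^{q+1}$ is again the signal of an overflow tree. ∎

Apply the lemma to $A'=A$, choosing recursively $m_T(c)$ to be the value of $\bar Az_T$ on color $c$. Then $z_T=d^{-|T|/2}Z_T$. By Jensen's inequality and symmetry,
$$\|Av\|_p^p\le\big\langle A(A\mathbf 1)^{p-1},|v|^p\big\rangle\le\|A(A\mathbf 1)^{p-1}\|\,\|v\|_{2p}^p$$
for integer $p$. The first factor on the right is $O(1)$ by Lemma C.1, after substituting $A=\bar A+d^{-1/2}Z$. The hypotheses thus hold, and
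$$\varphi=\sum_{T\in\mathcal T_q}d^{-|T|/2}Z_T\,\gamma_T(m)+O(d^{-(q+1)/2}).\tag{9}$$
Moreover $m\to m^\infty$, where $m^\infty_{\bullet_{c'}}(c)=B_{cc'}\pi_{c'}$ and $m^\infty_T=0$ for $|T|\ge1$.

### C.3. Independence of the Coefficients

**Lemma C.3.** *Under the hypotheses of Theorem 5.1, the vectors $\gamma_T(m^\infty)$, $T\in\mathcal T_q$, are linearly independent.*

*Proof.* Let $V_l\subset\mathfrak A_l$ be the space of formal versions of linear functionals of $X_l$. Since $X_L$ is a block of $\varphi$, it suffices to show $V_L=\mathfrak A_L$.

The one-hot input gives $V_0=\mathfrak A_0$. Suppose that $V_{l-1}=\mathfrak A_{l-1}$. The possible preactivations at layer $l$ form the space $E=\mathfrak A_{l-1}+\mathbb A_{m^\infty}\mathfrak A_{l-1}$, which generates $\mathfrak A_l$ as an algebra.

Let a linear functional $\Lambda$ on $\mathfrak A_l$ vanish on $\sigma(v)$ for all $v\in E$. Differentiating $\Lambda(\sigma(b+zv))$ $k$ times at $z=0$ gives $\sigma^{(k)}(b)\Lambda(v^k)=0$ for every real $b$. As $\sigma$ is not a polynomial, $\Lambda(v^k)=0$ for all $k$. Polarization gives $\Lambda=0$. Thus the elements $\sigma(v)$ span $\mathfrak A_l$.

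At finite width, $N_q$ suitably chosen neurons therefore give $V_l=\mathfrak A_l$. So the Gram determinant of the $\gamma_T(m^\infty)$ is nonzero for some weights. It is analytic in the weights, hence nonzero almost everywhere.

At infinite width, the formal preactivation is Gaussian with support $E$. A functional that vanishes on $V_l$ vanishes on $\sigma(v)$ for almost every $v$, and by continuity for every $v$. Again $V_l=\mathfrak A_l$. ∎

### C.4. Eigenvalues and Dynamics

*Proof of Theorem 5.1.* Let $\tilde\Phi$ be the operator defined by the sum in (9), and let $\tilde\Theta=\tilde\Phi\tilde\Phi^*$. Then
$$\|\Phi-\tilde\Phi\|_{\rm HS}=O(d^{-(q+1)/2}).\tag{10}$$

(a) Let $G$ and $\Gamma$ be the Gram matrices of the $Z_T$ and of the $\gamma_T(m)$. Both converge to nonsingular constants, by Lemmas C.1 and C.3. With $Q=\operatorname{diag}(d^{-|T|/2})$, the nonzero eigenvalues of $\tilde\Theta$ are those of $G^{1/2}Q\Gamma QG^{1/2}$.

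Let $E_q$ be the coordinate projection onto the trees with exactly $q$ edges. Then
$$\big(d^qG^{1/2}Q\Gamma QG^{1/2}\big)^{-1}=G^{-1/2}E_q\Gamma^{-1}E_qG^{-1/2}+o(1).$$
The right side has a constant limit of rank $N_q-N_{q-1}$. So the smallest $N_q-N_{q-1}$ of the $N_q$ nonzero eigenvalues of $d^q\tilde\Theta$ converge to positive constants. Weyl's inequality for singular values and (10) carry this over to $\Theta_n$.

(b) The function $z\mapsto e^{-tz^2}$ is $\sqrt t$-Lipschitz, so it is also $\sqrt t$-Lipschitz on self-adjoint operators in the Hilbert–Schmidt norm. Apply it to $\left(\begin{smallmatrix}0&\Phi\\\Phi^*&0\end{smallmatrix}\right)$ and to the corresponding operator for $\tilde\Phi$. By (10),
$$\|e^{-t_n\Theta_n}-e^{-t_n\tilde\Theta}\|_{\rm op}=O\big(\sqrt{t_n/d^{q+1}}\big)=o(1).$$
Since $t_n\gg d^q$, we also have $e^{-t_n\tilde\Theta}=I-\Pi_q+o(1)$. Finally, $\|y-\Pi_qy\|^2$ converges by Lemma C.1.

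(c) On the labeled set, the inner products among $y$ and the $Z_T$ have the same limits, by Chebyshev's inequality and the bounds on $4$-norms. By Markov's inequality, (10) also holds there. Hence (b) applies on the labeled set, where the prediction is $\sum\alpha_TZ_T+o(1)$, with $\alpha_T$ the limiting coefficients of $\Pi_qy$.

By (1) and (9), both on the labeled set and on all nodes,
$$\Phi w_{t_n}=\sum_Td^{-|T|/2}\big(\gamma_T(m)\cdot w_{t_n}\big)Z_T+o(1).$$
The limiting Gram matrix on the labeled set is nonsingular, so these coefficients converge to the $\alpha_T$. This gives the claim on all nodes. ∎

**Remark C.4 (hidden colors).** Let the input be any function of the color. Suppose that the smallest unital subalgebra of $\mathbb R^r$ that contains its coordinates and is invariant under $(B_{cc'}\pi_{c'})$ is all of $\mathbb R^r$. This is what we mean by recovery through color refinement.

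The proof of Lemma C.3 shows that $V_l$ can be made to contain the unital algebra generated by $V_{l-1}+\mathbb A_{m^\infty}V_{l-1}$. After $r$ layers, this algebra contains an element $\bullet_c+v$ with $v$ nilpotent, for each $c$. Applying a polynomial that fixes $0$ and $1$ and is flat to order $q$ at both points produces $\bullet_c$. Another $q$ layers produce $\mathfrak A$. Hence Theorem 5.1 holds for $L\ge q+r$.

## Appendix D. Proof of Low-Degree Optimality

*Proof of Theorem 5.2.* Each $Z_T$ with $T\in\mathcal T_q$ is an admissible polynomial. By Lemma C.1, the limit superior of the infimum is therefore at most $R_{L,q}$. We prove the reverse bound.

**Reduction to connected graphs.** The model is exchangeable and the risk is convex, so we may assume that $g$ is permutation equivariant. Given the colors, $g$ is then a linear combination of $I_H$ over simple colored rooted graphs $H$ with at most $q$ edges.

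Suppose that $H$ is disconnected, with root component $H_0$. Multiply $I_{H_0}$ by the unrooted injective sum for $H\setminus H_0$, which is a scalar. The result is $I_H$ plus terms with fewer vertices and no more edges. Double edges can be removed, since $Z_{ij}^2$ is an affine function of $Z_{ij}$ given the colors.

By induction on the number of vertices, every realization of $g$ lies in the span of the $I_H$ with $H$ simple, connected and having at most $q$ edges. It suffices to show that the squared distance from $y$ to this span tends to $R_{L,q}$ in probability.

**The Gram matrix.** For $H$ with $v$ vertices and $e$ edges, normalize
$$\hat I_H=n^{(e-v+1)/2}I_H=n^{-(v-1)/2}\sum_\iota\prod_{E(H)}(a_{ij}-B_{c_ic_j}).$$
Each factor is bounded, has conditional mean $\Delta(u_i,u_j)/\sqrt n$, and has convergent higher conditional moments. Fix a rooted spanning tree in each $H$.

Expand the first or second moment of $\langle\hat I_H,\hat I_{H'}\rangle$ according to how the two or four copies overlap. Let $\mu(w)$ be the number of copies that contain a vertex $w$ of the union, and let $e_1$ be the number of edges used exactly once. An overlap pattern contributes $O(n^\chi)$, where
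$$\chi=\sum_w\Big(1-\frac{\mu(w)}2\Big)-\frac{e_1}2 .$$
A vertex with $\mu=1$ is not a root. The edge to its parent is used once, and distinct such vertices give distinct edges. Hence $\chi\le0$. Equality requires that $\mu\le2$ everywhere and that no other edge is used once.

It follows that the first moments converge. In a pattern with $\chi=0$, each of $H$ and $H'$ has as many unshared edges as unshared vertices. So the limit is zero unless $e-v$ is the same for both graphs. In particular, a graph with a cycle is asymptotically orthogonal to every tree. Taking $H'$ to be a single vertex weighted by $y$ shows that it is also asymptotically orthogonal to $y$.

For the variance, consider a pattern in which the two pairs of copies meet and $\mu\le2$. No root is a meeting vertex. In a copy that contains meeting vertices, choose one closest to the root in the spanning tree. The edge to its parent is used once, and it is not the parent edge of a vertex with $\mu=1$. Thus $\chi<0$. Patterns in which the pairs are disjoint give the squared mean up to $o(1)$. So all these inner products converge in probability.

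**Conclusion.** The limiting Gram matrix of the $\hat I_H$ is nonsingular, because the projection argument in (8) applies to all simple connected graphs with this normalization. Graphs with cycles therefore contribute nothing to the limiting projection of $y$. Since $L\ge q$, the remaining graphs are exactly the trees in $\mathcal T_q$. By (7), the squared distance from $y$ to their span tends to $R_{L,q}$. ∎

## Appendix E. Proof of the Transfer Bounds

*Proof of Theorem 6.1.* Use (9) with $q=L$ and $d=n$, and write $\gamma_T=\gamma_T(m)$. Let $\hat\pi_c$ be the empirical color frequencies.

**The graphon features.** These are the features of the $r$-node graph with shift $A'=(B_{cc'}\pi_{c'})$. Apply Lemma C.2 to this graph, keeping the numbers $m$ of the sampled graph. Write $z'_T$ for the value of the resulting signal at the root color of $T$.

We have $m_{\bullet_{c'}}(c)=B_{cc'}\hat\pi_{c'}$. For $|T|=1$ we have $m_T=o(n^{-1/2})$, because $\Delta=0$ gives $\langle\mathbf 1,Z_T\rangle\to0$. For $|T|\ge2$ we have $m_T=O(1/n)$. Thus a path with colors $c_0,\dots,c_k$, $k\ge1$, rooted at its first vertex, has
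$$z'_T=\Big(\prod_{j=1}^{k-1}B_{c_{j-1}c_j}\pi_{c_j}\Big)B_{c_{k-1}c_k}(\pi_{c_k}-\hat\pi_{c_k})+o(n^{-1/2}).$$
Since $r\ge2$, $\sqrt n\,z'_T$ has a nondegenerate Gaussian limit.

If some vertex of $T$ has two children, then $z'_T=O(1/n)$. Every overflow tree is of this kind, since it has more than $L$ edges and height at most $L$. Hence
$$\varphi(c)=\gamma_{\bullet_c}+\sum_Tz'_T\gamma_T+O(1/n),\tag{11}$$
where the sum is over paths of length $1,\dots,L$ with root color $c$.

(a) By (9) and Lemma C.3, there is a vector $w^*$ with $|w^*|=O(1)$ and $\|\Phi w^*-Y_0\|=O(n^{-(L+1)/2})$. The flow is linear in the labels, so we treat $Y_0$ and the noise separately.

The flow with labels $\Phi w^*$ has norm at most $|w^*|$. By (1), the flow with labels $Y_0$ therefore has norm $O(1)$ for $t\le n^L$, and its loss tends to zero whenever $t\to\infty$.

By (10), $\sum_{p>N_L}\lambda_p=O(n^{-L-1})$. Given the graph and for $t\le n^L$, the noise parts of $w_t$ and $f_t$ thus have expected squared norms
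$$\frac{\varsigma^2}n\sum_{\lambda_p>0}\frac{(1-e^{-t\lambda_p})^2}{\lambda_p}=O(t/n),\qquad \frac{\varsigma^2}n\sum_{\lambda_p>0}(1-e^{-t\lambda_p})^2=O(1/n).$$
At finite width, the second quantity is at most $\varsigma^2P/n$ for all $t$. This proves the claims about $f_{t_n}$.

By (9) and (11), the mean of $\varphi_i$ over color $c$ is $\varphi(c)+O(n^{-1/2})$. Therefore
$$\varphi(c)\cdot w_{t_n}=Y_0(c)+o(1)+O(|w_{t_n}|/\sqrt n),$$
which gives the bound on $\mathcal E_n$.

(b) Let $V$ be the span of the eigenvectors of $C_n$ with indices $N_{L-1}<p\le N_L$. Their eigenvalues are of order $n^{-L}$ by Theorem 5.1(a). For unit $w\in V$ we thus have $\|\Phi w\|=O(n^{-L/2})$. By (9) and Lemma C.1, uniformly in such $w$,
$$\gamma_T\cdot w=O\big(n^{-(L-|T|)/2}\big).\tag{12}$$

Also $w=\Phi^*v$ with $\|v\|=O(n^{L/2})$. By (10), $w$ lies within $O(n^{-1/2})$ of the span of the $\gamma_T$. Together with (12) and Lemma C.3, this shows that the map $w\mapsto(\gamma_T\cdot w)_{|T|=L}$ is bounded below on $V$ by a constant $\kappa>0$, with probability tending to one. The dimensions agree, so the map is onto.

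Fix a color $c$ and a path $T^*$ of length $L$ with root color $c$. Choose a unit vector $w\in V$ with $\gamma_{T^*}\cdot w\ge\kappa$ and $\gamma_T\cdot w=0$ for all other trees with $L$ edges. Since $L\ge2$, (11) and (12) give
$$|\varphi(c)\cdot w|\ge\kappa|z'_{T^*}|-O(1/n).$$
Hence, in probability, the projection of $\varphi(c)$ onto $V$ has squared norm at least of order $1/n$.

Given the graph, $\varphi(c)\cdot w_t$ is Gaussian. Writing $w^{(p)}$ for the unit eigenvectors of $C_n$, its variance is
$$\frac{\varsigma^2}n\sum_{\lambda_p>0}\frac{(1-e^{-t\lambda_p})^2}{\lambda_p}\big(\varphi(c)\cdot w^{(p)}\big)^2 .$$
For $t\ge n^L$, the terms from $V$ alone are at least of order $n^{-1}\cdot n^L\cdot n^{-1}=n^{L-2}$. A Gaussian with variance at least of this order lies within $o(n^{(L-2)/2})$ of $Y_0(c)$ with probability tending to zero, whatever its mean. ∎

**Remark E.1 (ReLU).** On dense graphs at finite width, the preactivations converge uniformly to their graphon values (Lemma A.2). If those values stay away from zero, ReLU can be smoothed near zero without changing the features, with probability tending to one. Theorems 4.1 and 4.2 then apply unchanged.

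On block models, only paths have nonzero coefficients $\gamma_T$, because the activation is locally affine. Neurons that are active on a single color $c$ span $\bullet_cE$ in the proof of Lemma C.3. So the path coefficients are independent on a nonempty open set of weights. For these weights, the proofs of Theorems 5.1(a) and 6.1 apply with trees replaced by paths.
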